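\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{{\mathcal X}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\Z}{{\mathcal Z}}
\newcommand{\Hs}{{\mathcal H}}
\newcommand{\Rg}{{\mathcal R}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\xa}{x_{\alpha,n,\ell}^\delta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Limits on Discrete Source Conditions\\ for Ill-Posed Operator Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error estimates for Arnoldi--Tikhonov regularization assume that the solutions of the discretized equations satisfy a source condition of order $\nu$, with source elements that are bounded independently of the discretization. Ramlau and Reichel left open when such a bound holds. We consider operators with $\|Ax\|\sim\|x\|_{\Hs^{-l}}$ on an interval and least-squares discretization by splines of order $r$ on quasi-uniform meshes. The source condition for the operator equation implies the bound for all these operators and meshes if and only if $\nu\le\min\{1/2,r/(2l)\}$. If $r<l$ and $\nu>r/(2l)$, each of the operators admits one sequence of meshes on which the bound fails for every nonpolynomial solution. If $\nu>1/2$, then for any prescribed approximating subspaces it fails for every nonzero solution after a generic small change of the operator. We also give lower bounds that cover uniform meshes, and we derive the consequences for convergence rates.
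\end{abstract}

\section{Introduction}
Consider an equation
\begin{equation}\label{eq}
Ax=y,
\end{equation}
where $A:\X\to\Y$ is a compact injective linear operator and $\X$, $\Y$ are real, separable, infinite-dimensional Hilbert spaces. Suppose that \eqref{eq} has a solution $\xh$, which is to be approximated from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Convergence rates for regularization methods are usually derived from a source condition
\begin{equation}\label{source}
\xh=(A^*A)^\nu v,\qquad v\in\X,\quad \nu>0;
\end{equation}
see \cite{EHN}. Computations, however, are carried out with a matrix. Let $n$ run through an infinite set of positive integers, and let $\X_n\subset\X$ be subspaces of dimension $n$ whose orthogonal projectors $P_n$ converge pointwise to $I$. Let $Q_n$ be the orthogonal projector onto $\Y_n=A\X_n$. The least-squares discretization of \eqref{eq} is
\begin{equation}\label{disc}
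A_nx_n=y_n,\qquad A_n=A|_{\X_n}:\X_n\to\Y_n,\quad y_n=Q_ny.
\end{equation}
Since $A_n$ is invertible, there always is a \emph{discrete source element} $v_n=v_n(\nu)$ with $x_n=(A_n^*A_n)^\nu v_n$. To obtain error estimates for \eqref{disc} with constants independent of $n$, one assumes that
\begin{equation}\label{unif}
\sup_n\|v_n(\nu)\|<\infty.
\end{equation}

Ramlau and Reichel \cite{RR} base their analysis of the Arnoldi--Tikhonov method on \eqref{unif} and on Natterer's condition \cite{Na},
\begin{equation}\label{natt}
\|Ax\|\sim\|x\|_{\Hs^{-l}},\qquad x\in\X=L_2(\Omega),\quad l>0,
\end{equation}
where $\sim$ denotes two-sided bounds with positive constants. With $\nu=1$ they obtain the rate $O(\delta^{2/3})$ for the approximation of $x_n$. They name the validity of \eqref{unif} as an open problem \cite[Remark 4.3]{RR}. For $\nu=1/2$ and Galerkin discretization of a self-adjoint operator, \eqref{unif} is asserted in \cite[Proposition 4.5]{RR}.

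The same hypothesis occurs in the later work of Bianchi, Donatelli, Furch\`\i, and Reichel \cite{BDFR1,BDFR2} on iterated methods. For $\nu=1/2$ it is the convergence criterion of Luecke and Hickey \cite{LH}, which is known to be restrictive because it forces $\xh$ to be smooth \cite[Section 3.3]{EHN}. The limiting case $\nu=0$ concerns the stability of the least-squares method. Stability can fail \cite{Se}, and Kindermann \cite{Ki} surveys and extends the conditions that ensure it. The bound \eqref{unif} also may be viewed as a uniform version of Hansen's discrete Picard condition \cite{Ha1}. Gazzola and Novati \cite{GN} study how the latter passes from a matrix to its Krylov projections. Our subject is the preceding step, from the operator to the matrix. We know of no earlier lower bounds for $\|v_n\|$ when the discretization is stable and \eqref{source} holds.

Let $\Omega$ be an interval and let $\X_n$ consist of splines of order $r$, that is, of degree less than $r$. We show that \eqref{source} implies \eqref{unif} for all operators with \eqref{natt} and all quasi-uniform meshes if and only if
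\begin{equation}\label{thr}
\nu\le\min\Big\{\frac12,\frac r{2l}\Big\}.
\end{equation}
Sufficiency follows with standard tools. The main contribution consists of three lower bounds.
\begin{enumerate}
\item[(i)] Let $r<l$. For every operator with \eqref{natt} there is one nested sequence of meshes, with mesh ratio $2$, on which \eqref{unif} fails for every $\nu>r/(2l)$ and every nonpolynomial $\xh$. Under \eqref{source}, the exact growth is $\|v_n\|\sim n^{2\nu l-r}$.
\item[(ii)] Prescribe any subspaces $\X_n$ as above, and let $A$ satisfy \eqref{natt}. For a generic operator $S$ near the identity, the operator $SA$ has no nonzero solution at all that satisfies \eqref{unif} with some $\nu>1/2$.
\item[(iii)] For $l$-fold integration with $l>r$, and $\xh^{(r)}(0)\ne0$, no sequence of quasi-uniform meshes gives \eqref{unif} when $2\nu l>r+1/2$. For simple knots this threshold is sharp. A version with a larger threshold holds for general operators whose adjoint imposes no boundary condition at $0$.
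\end{enumerate}
Thus, the hypothesis behind the rate $\delta^{2/3}$ generically is void in the class \eqref{natt}. The best exponent for the approximation of $x_n$ that holds in this class, uniformly in $n$, turns out to be $\min\{1/2,r/(r+l)\}$. Moreover, \cite[Proposition 4.5]{RR} needs the restriction $r\ge l$. On the other hand, the final estimate of \cite{RR}, for the distance to $\xh$, remains true when \eqref{unif} is replaced by \eqref{source}.

Section \ref{sec2} contains the assumptions and the upper bound. Lower bounds are proved for splines in Section \ref{sec3} and for arbitrary subspaces in Section \ref{sec4}. They are applied to the Arnoldi--Tikhonov method in Section \ref{sec5}. Section \ref{sec6} treats numerical differentiation and the Phillips matrices used in \cite{RR}, and Section \ref{sec7} lists what remains open.

\section{Discretization and bounded source elements}\label{sec2}
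We write
\[
B=A^*A,\qquad B_n=A_n^*A_n=P_nB|_{\X_n},\qquad \Pi_n=B_n^{-1}P_nB.
\]
Then $\Pi_n$ is a projector onto $\X_n$, $x_n=\Pi_n\xh$, and $v_n(\nu)=B_n^{-\nu}x_n$. Since $\|B_n\|\le\|B\|$, the bound \eqref{unif} for one exponent implies it for all smaller ones. Let $F_n(\tau)$ be the orthogonal projector onto the span of the eigenvectors of $B_n$ with eigenvalues strictly less than $\tau^2$. Then
\begin{equation}\label{tail}
\|v_n(\nu)\|\ge\tau^{-2\nu}\|F_n(\tau)x_n\|,\qquad\tau>0.
\end{equation}
The letters $c$ and $C$ denote positive constants independent of $n$.

\begin{lemma}\label{basic}
{\rm(a)} $\|B_n^{-\nu}P_nB^\nu\|\le\|\Pi_n\|^\nu$ for $0\le\nu\le1$.
{\rm(b)} If $\nu>0$ and $\xh\notin\Rg(B^\nu)$, then $\|v_n(\nu)\|\to\infty$.
\end{lemma}

\begin{proof}
After complexification, $\|B_n^{-z}P_nB^z\|$ is at most $1$ for ${\rm Re}\,z=0$ and at most $\|\Pi_n\|$ for ${\rm Re}\,z=1$. The three-lines theorem gives (a). For (b), suppose that a subsequence of $v_n$ converges weakly to $v$. Since $B$ is compact, $(P_nBP_n)^\nu\to B^\nu$ in norm, and so $x_n\to B^\nu v$ along the subsequence. Also, $\|y-Ax_n\|\le\|A(I-P_n)\xh\|\to0$. Hence $\xh=B^\nu v$.
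\end{proof}

Now let $\X=L_2(\Omega)$ for a bounded Lipschitz domain $\Omega\subset\R^N$, and let $\|\cdot\|_s$ be the norm of the Sobolev space $\Hs^s=\Hs^s(\Omega)$. In \eqref{natt} we allow $\Hs^{-l}$ to be the dual of any closed subspace of $\Hs^l$ that contains $C_c^\infty(\Omega)$. By duality, \eqref{natt} says that $\Rg(B^{1/2})=\Rg(A^*)$ is this subspace, with an equivalent norm. Therefore \eqref{natt} implies the following two conditions with $\bar\nu=1/2$:
\begin{align}
\|B^{\bar\nu}v\|_{\bar l}&\le C\|v\|,&&v\in\X,\label{smooth}\\
\|B^{-\bar\nu}\phi\|&\le C\|\phi\|_{\Hs^{\bar l}(\R^N)},&&\phi\in C_c^\infty(\Omega),\label{test}
\end{align}
where $\bar l=2\bar\nu l$. We admit any $\bar\nu\in[1/2,1]$ in order to cover more regular operators and Galerkin methods. Interpolation in \eqref{smooth} gives
\begin{equation}\label{interp}
\|B^\nu v\|_{2\nu l}\le C\|v\|\quad(0\le\nu\le\bar\nu),\qquad\|A^*z\|_l\le C\|z\|.
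\end{equation}
The subspaces are required to satisfy, with $h=h(n)\to0$, the usual approximation and inverse estimates
\begin{equation}\label{fe}
\|(I-P_n)f\|\le Ch^s\|f\|_s\quad(0\le s\le r),\qquad \|Au\|\ge ch^l\|u\|\quad(u\in\X_n).
\end{equation}
Parts (a) and (b) of the next lemma are of a familiar kind; cf.\ \cite{Na,Ki}.

\begin{lemma}\label{stab}
Assume \eqref{smooth} and \eqref{fe}, and let $\vartheta=\min\{1,r/l\}$. Then
\begin{enumerate}
\item[\rm(a)] $\|\Pi_n\|\le C$;
\item[\rm(b)] $\|B^\nu(\xh-x_n)\|\le Ch^{2\nu l}\|(I-P_n)\xh\|$ for $0\le\nu\le1$;
\item[\rm(c)] if $u\in\X_n$ and $F_n(\tau)u=0$, then for all $\phi\in\X$,
\[
|\ip u\phi|\le\big(\tau^{-1}\|A\phi\|+C(h^l/\tau)^\vartheta\|\phi\|\big)\|u\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
From \eqref{fe} with $s=\vartheta l$ and the interpolation inequality for Sobolev norms,
\begin{equation}\label{mult}
\|(I-P_n)f\|\le C\|f\|^{1-\vartheta}(h^l\|f\|_l)^\vartheta.
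\end{equation}
For $u\in\X_n$ put $f=\Pi_n^*u=BB_n^{-1}u$. Then $P_nf=u$ and
\[
\|f\|_l\le C\|AB_n^{-1}u\|=C\|B_n^{-1/2}u\|\le Ch^{-l}\|u\|.
\]
Thus $\|f\|\le\|u\|+C\|f\|^{1-\vartheta}\|u\|^\vartheta$, and so $\|f\|\le C\|u\|$. Since $\Pi_n^*=\Pi_n^*P_n$, this proves (a). If $F_n(\tau)u=0$, then $\|AB_n^{-1}u\|\le\|u\|/\tau$, and (c) follows from \eqref{mult} and
\[
\ip u\phi=\ip{AB_n^{-1}u}{A\phi}-\ip{(I-P_n)f}\phi.
\]
Finally, $g=\xh-x_n=(I-\Pi_n)(I-P_n)\xh$ satisfies $\|g\|\le C\|(I-P_n)\xh\|$ and $P_nBg=0$. Applying \eqref{mult} to $Bg$ yields
\[
\|Bg\|\le Ch^l\|Bg\|_l\le Ch^l\|Ag\|\le Ch^l\|Bg\|^{1/2}\|g\|^{1/2}.
\]
Hence $\|Bg\|\le Ch^{2l}\|g\|$, and (b) follows from $\|B^\nu g\|\le\|g\|^{1-\nu}\|Bg\|^\nu$.
\end{proof}

\begin{theorem}\label{upper}
Assume \eqref{smooth} and \eqref{fe}, and let $\nu_*=\min\{\bar\nu,r/(2l)\}$. If $\xh=B^\nu v$, then
\[
\|v_n(\nu)\|\le C\|v\|\quad\text{for }\nu\le\nu_*,\qquad
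\|v_n(\nu)\|\le Ch^{-2l(\nu-\nu_*)}\|v\|\quad\text{for }\nu>\nu_*.
\]
\end{theorem}

\begin{proof}
Lemmas \ref{basic}(a) and \ref{stab}(a) give, for $\nu\le1$,
\begin{equation}\label{split}
\|B_n^{-\nu}P_n\xh\|\le C\|v\|,\qquad
\|x_n-P_n\xh\|=\|\Pi_n(I-P_n)\xh\|\le C\|(I-P_n)\xh\|.
\end{equation}
Since $\|B_n^{-1}\|\le Ch^{-2l}$, it follows that
\begin{equation}\label{split2}
\|v_n(\nu)\|\le C\|v\|+Ch^{-2\nu l}\|x_n-P_n\xh\|.
\end{equation}
For $\nu\le\nu_*$, we have $\|(I-P_n)\xh\|\le Ch^{2\nu l}\|v\|$ by \eqref{interp} and \eqref{fe}. For $\nu>\nu_*$, use $v_n(\nu)=B_n^{\nu_*-\nu}v_n(\nu_*)$.
\end{proof}

\noindent Example 2.1. The Radon transform on a square satisfies \eqref{natt} with $l=1/2$; see \cite[Example 2.1]{RR}. Here $B$ is convolution with a multiple of $1/|t|$, which maps $L_2(\Omega)$ boundedly into $\Hs^1$. So \eqref{smooth} holds with $\bar\nu=1$. Pixel spaces satisfy \eqref{fe} with $r=1$. Hence \eqref{source} implies \eqref{unif} for all $\nu\le1$. $\Box$

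\section{Lower bounds for spline spaces}\label{sec3}
Let $\Omega=(0,1)$ and fix integers $1\le q\le r$. In this section $\X_n$ consists of the splines of order $r$ whose interior knots have multiplicity $q$. These are the piecewise polynomials of degree less than $r$ and class $C^{r-1-q}$. Box functions correspond to $r=q=1$. The meshes are quasi-uniform: the longest cell has length $h\to0$, and the mesh ratio, that is, $h$ divided by the length of the shortest cell, is bounded. We assume \eqref{smooth} and \eqref{test} throughout. Define
\[
\Z_n=\{\Theta\in\Hs^r_0(0,1):\ \Theta^{(i)}=0\text{ at all knots for }0\le i<q\}.
\]
We will use repeatedly that $\Z_n$ is invariant under multiplication by smooth functions.

\begin{lemma}\label{spl}
We have $\X_n^\perp=\{\Theta^{(r)}:\Theta\in\Z_n\}$, and
\begin{equation}\label{poin}
\|\Theta^{(i)}\|_{L_p}\le Ch^{r-i}\|\Theta^{(r)}\|_{L_p},\qquad\Theta\in\Z_n,\quad 0\le i\le r,\quad p\in\{2,\infty\}.
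\end{equation}
For $f\in\Hs^r$, write $e=(I-P_n)f=(-1)^r\Psi^{(r)}$ with $\Psi\in\Z_n$. Then
\begin{equation}\label{ident}
\ip e\phi=\ip\Psi{\phi^{(r)}}\quad(\phi\in\Hs^r),\qquad
\ip{\Psi^{(r)}}{\Theta^{(r)}}=\ip{f^{(r)}}\Theta\quad(\Theta\in\Z_n),
\end{equation}
and $\|\Psi^{(i)}\|\le Ch^{2r-i}\|f^{(r)}\|$ for $0\le i\le r$. The estimates \eqref{fe} hold, with constants that depend on the mesh only through the mesh ratio.
\end{lemma}

\begin{proof}
Let $\Theta$ be the $r$-fold integral from $0$ of a function $g$. Then $(r-1-i)!\,\Theta^{(i)}(t)=\ip g{(t-\cdot)_+^{r-1-i}}$. These truncated powers span $\X_n$ when we take $i<q$ at the interior knots and $i<r$ at $t=1$. This identifies $\X_n^\perp$.

Extend $\Theta\in\Z_n$ by zero. Each closed interval of length $rh$ contains $r$ zeros of $\Theta$ and so, by Rolle's theorem, a zero of each of $\Theta,\dots,\Theta^{(r-1)}$. Poincar\'e's inequality on these intervals gives \eqref{poin}. Integration by parts and $\Theta^{(r)}\perp\X_n$ give \eqref{ident}. The choice $\Theta=\Psi$ yields the bounds for $\Psi$ and, by interpolation, the first estimate in \eqref{fe}.

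Finally, let $u\in\X_n$. Multiply $u$ on each cell by a scaled copy of a fixed nonzero, nonnegative function in $C_c^\infty(0,1)$. The product $\phi$ satisfies $\ip u\phi\ge c\|u\|^2$, $\|\phi\|\le C\|u\|$, and $\|\phi\|_{\Hs^{\bar l}(\R)}\le Ch^{-\bar l}\|u\|$. By \eqref{test} and interpolation, $\|B^{-1/2}\phi\|\le Ch^{-l}\|u\|$. Hence $\|u\|^2\le Ch^{-l}\|Au\|\,\|u\|$.
\end{proof}

For a fixed integer $k$, we define the \emph{$k$-block meshes} as follows. Let $H=2^{-j}$, $j=1,2,\dots$, and divide $[0,1]$ into blocks of length $H$. Divide the left half of each block into $k$ equal cells and the right half into $2k$ equal cells. Thus $h=H/(2k)$ and the mesh ratio is $2$. The meshes are nested, because all knots are multiples of $h/2$, and all these multiples are knots of the next mesh.

\begin{theorem}\label{blocks}
Let $r<\bar l$. There is a $k_0$, depending only on $A$, $l$, $\bar\nu$, and $r$, such that the following holds on the $k$-block meshes for each $k\ge k_0$. If $\nu>r/(2l)$ and $\xh$ is not a polynomial of degree less than $r$, then $\|v_n(\nu)\|\to\infty$. If in addition $\xh\in\Rg(B^\nu)$, then there is a $\Lambda>0$ such that, for large $n$,
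\begin{equation}\label{blocktail}
\|F_n(\Lambda h^l)x_n\|\ge ch^r,\qquad\|v_n(\nu)\|\sim h^{r-2\nu l}.
\end{equation}
\end{theorem}

The idea is that the change of cell length gives $\xh-P_n\xh$ a component of wavelength $H$ and size $h^rk^{-r}$. The corresponding component of $\xh-x_n$ is only $O(h^rk^{-\bar l})$. So $x_n-P_n\xh$ must oscillate.

\begin{proof}
By Lemma \ref{basic}(b) we may assume that $\xh\in\Rg(B^\nu)\subset\Hs^r$. By \eqref{tail} and Theorem \ref{upper}, only the first inequality in \eqref{blocktail} has to be shown. Normalize $\|\xh^{(r)}\|=1$, and let $e$ and $\Psi$ belong to $f=\xh$ as in Lemma \ref{spl}. In Steps 1--3 the constants are independent of $k$ and $\xh$. The estimates hold once $H$ is below a bound that may depend on both, and $o(\cdot)$ refers to $H\to0$ with $k$ fixed.

\emph{Step 1: a test function.} Fix a smooth $1$-periodic function $\Phi$ of mean zero such that $\Phi^{(r)}$ vanishes near $0$ and $1/2$, and
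\[
\int_0^{1/2}\Phi^{(r)}=1=-\int_{1/2}^1\Phi^{(r)}.
\]
Choose $\psi\in C_c^\infty(0,1)$ with $\|\psi\|=1$ and $\ip\psi{\xh^{(r)}}\ge1/2$, and set
\[
\phi(t)=\psi(t)\Phi(t/H),\qquad\chi(t)=\psi(t)\Phi^{(r)}(t/H).
\]
Leibniz's rule gives $\|H^r\phi^{(r)}-\chi\|=o(1)$ and $\|\phi^{(i)}\|+\|\chi^{(i)}\|\le C_iH^{-i}$ for each $i$. In particular, $\|\phi\|_{\Hs^{\bar l}(\R)}\le CH^{-\bar l}$. By Lemma \ref{spl},
\begin{equation}\label{s1}
H^r\ip e\phi=\ip\Psi\chi+o(h^{2r}).
\end{equation}

\emph{Step 2: the projection error.} The $1$-periodic functions $\Theta\in\Hs^r_{\rm loc}(\R)$ with $\Theta^{(i)}(0)=0$ for $i<q$ form a Hilbert space with norm $\|\Theta^{(r)}\|_{L_2(0,1)}$. Let $\omega$ represent the functional $\int_0^1\Theta$ on this space. Then
\[
c_0:=\int_0^1\omega=\int_0^1(\omega^{(r)})^2>0,
\]
and $\omega$ is a polynomial on $(0,1)$, since $(-1)^r\omega^{(2r)}=1$ there. Periodization shows that $\int_\R\omega^{(r)}\Theta^{(r)}=\int_\R\Theta$ for every compactly supported $\Theta\in\Hs^r(\R)$ that vanishes to order $q$ at the integers.

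Put $W(t)=h^{2r}\omega(t/h)$ on the left halves of the blocks and $W(t)=(h/2)^{2r}\omega(2t/h)$ on the right halves. Inside each half, $|W^{(i)}|\le Ch^{2r-i}$ for $i\le r$. The function $\chi$ vanishes near the ends of each half. We may therefore apply the last identity to $\chi\Psi$ on each half, and \eqref{ident} to $\Theta=\chi W\in\Z_n$. This gives
\[
\ip\Psi\chi=\int_0^1W^{(r)}(\chi\Psi)^{(r)},\qquad
\ip{\xh^{(r)}}{\chi W}=\int_0^1\Psi^{(r)}(\chi W)^{(r)}.
\]
Expand both integrands by Leibniz's rule. The terms without a derivative of $\chi$ agree. A term that contains $\chi^{(i)}$, $i\ge1$, contributes at most $Ch^{2r}(h/H)^i$. Hence
\begin{equation}\label{s2}
|\ip\Psi\chi-\ip{\xh^{(r)}}{\chi W}|\le Ch^{2r}/k.
\end{equation}
Now $\chi(t)W(t)=h^{2r}\psi(t)G_k(t/H)$, where $G_k$ is bounded, $1$-periodic, and independent of $H$. Its mean is
\[
\int_0^{1/2}\Phi^{(r)}(s)\omega(2ks)\,ds+4^{-r}\int_{1/2}^1\Phi^{(r)}(s)\omega(4ks)\,ds=c_0(1-4^{-r})+O(1/k),
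\]
and $G_k(\cdot/H)$ converges weakly to this mean as $H\to0$. Together with \eqref{s1} and \eqref{s2}, this shows that $\ip e\phi\ge ch^rk^{-r}$ when $k$ exceeds a bound independent of $\xh$ and $H$ is small.

\emph{Step 3: the least-squares error.} By Lemma \ref{stab}(b) and \eqref{test},
\[
|\ip{\xh-x_n}\phi|\le\|B^{\bar\nu}(\xh-x_n)\|\,\|B^{-\bar\nu}\phi\|\le Ch^{r+\bar l}H^{-\bar l}\le Ch^rk^{-\bar l}.
\]
Let $d=x_n-P_n\xh=e-(\xh-x_n)$. Since $\bar l>r$, there is a $k_0$ such that
\begin{equation}\label{s3}
\ip d\phi\ge ch^rk^{-r}\qquad\text{for }k\ge k_0\text{ and small }H.
\end{equation}

\emph{Step 4: spectral localization.} Fix $k\ge k_0$. Constants may now depend on $k$ and $\xh$. Since $\Phi$ has mean zero, it has periodic antiderivatives of all orders. Integration by parts gives $|\ip f\phi|\le CH^s\|f\|_s$ for integers $s\ge0$, and interpolation gives it for $s=l$. So $\|A\phi\|\le Ch^l$ by \eqref{interp}. Also, $\|d\|\le Ch^r$ by \eqref{split}. Let $\tau=\Lambda h^l$ with $\Lambda\ge1$. Lemma \ref{stab}(c) yields
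\[
|\ip{d-F_n(\tau)d}\phi|\le C\Lambda^{-\vartheta}h^r.
\]
For a sufficiently large fixed $\Lambda$, \eqref{s3} therefore implies $\|F_n(\tau)d\|\ge ch^r$. Finally, $\nu'=\min\{\nu,1\}$ exceeds $r/(2l)$, so \eqref{split} gives $\|F_n(\tau)P_n\xh\|\le C\tau^{2\nu'}=o(h^r)$. Since $x_n=P_n\xh+d$, the proof is complete.
\end{proof}

For larger $\nu$, an endpoint of the interval has the same effect as a change of cell length, and no choice of quasi-uniform meshes avoids it. We need \eqref{test} up to that endpoint:
\begin{equation}\label{test2}
\|B^{-\bar\nu}\phi\|\le C\|\phi\|_{\bar l}\qquad\text{for all }\phi\in C^\infty[0,1]\text{ that vanish near }1.
\end{equation}
This holds with $\bar\nu=1/2$ when $\Hs^{-l}$ in \eqref{natt} is the dual of $\Hs^l$.

\begin{theorem}\label{allmesh}
Assume \eqref{test2} and $r<\bar l$. Let $m=2l\min\{\nu,\bar\nu\}$ satisfy
\begin{equation}\label{mcond}
m>r+\frac12+\frac r{\bar l-r}.
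\end{equation}
If $\xh\in C^r[0,1]$ and $\xh^{(r)}(0)\ne0$, then $\|v_n(\nu)\|\to\infty$ for every sequence of quasi-uniform meshes.
\end{theorem}

For box functions and $l=\bar l=3$, the condition is $\nu>1/3$. The proof uses a theorem of de Boor \cite{dB}: the $L_\infty$-norm of the $L_2$-orthogonal projector onto the span of the B-splines of a knot sequence is bounded in terms of the order and of the largest ratio of the lengths of two B-spline supports.

\begin{proof}
We may assume that $\nu\le\bar\nu$ and $\xh^{(r)}(0)=1$. Suppose that $v_n$ is bounded along a subsequence, to which we restrict $n$. Put
\[
f_n=BB_n^{-1}x_n=B^\nu\big(B^{1-\nu}B_n^{\nu-1}v_n\big).
\]
Then $P_nf_n=x_n$. The adjoint form of Lemma \ref{basic}(a) and \eqref{interp} show that $\|f_n\|_m\le C$. Thus $f_n-x_n\to0$ in $L_2$, and $x_n\to\xh$ by Lemma \ref{stab}(b). Since $m>r+1/2$, it follows that $\xh\in\Hs^m$ and $f_n\to\xh$ in $C^r[0,1]$. Write $e_n=f_n-x_n=(-1)^r\Psi_n^{(r)}$ with $\Psi_n\in\Z_n$. De Boor's theorem gives $\|e_n\|_{L_\infty}\le Ch^r$, and so $\|\Psi_n^{(i)}\|_{L_\infty}\le Ch^{2r-i}$.

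By \eqref{mcond} we can choose $H=h^\gamma$ with
\begin{equation}\label{gam}
\frac{2r}{m+r-1/2}<\gamma<\frac{\bar l-r}{\bar l-r+1/2}.
\end{equation}
Then $H\to0$ and $h/H\to0$. Along a further subsequence, the functions $w_n(s)=h^{-2r}\Psi_n(Hs)$ have a weak$^*$ limit $w$ in $L_\infty(0,1)$.

We first show that $w\ge c>0$ almost everywhere. Let $0\le\zeta\in C_c^\infty(0,1)$ and $\chi(t)=\zeta(t/H)$. Taking $\Theta=\chi\Psi_n$ in \eqref{ident} gives
\[
\int_0^1\chi\Psi_nf_n^{(r)}=\int_0^1\chi e_n^2+o(Hh^{2r}).
\]
The left-hand side equals $Hh^{2r}(\int\zeta w+o(1))$. For large $n$, we have $e_n^{(r)}=f_n^{(r)}\ge1/2$ inside each cell $J$ that meets $[0,H]$. The $r$th forward difference of $e_n$ with step $|J|/(2r)$ is thus at least $c|J|^r$ on the left half of $J$. Hence $\int_Je_n^2\ge ch^{2r}|J|$. Summation over the cells gives $\int\zeta w\ge c\int\zeta$ with $c$ independent of $\zeta$, as claimed.

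Next, fix an integer $p\ge m$. Let $\Phi\in C^\infty[0,1]$ vanish near $1$ and be orthogonal to the polynomials of degree less than $p$. Put $\phi(t)=\Phi(t/H)$ for $t\le H$ and $\phi(t)=0$ otherwise. Scaling, Taylor's formula, and interpolation give
\[
\|\phi\|_{\bar l}\le CH^{1/2-\bar l},\qquad|\ip g\phi|\le CH^{m+1/2}\|g\|_m\quad(g\in\Hs^m).
\]
By Lemma \ref{stab}(b) and \eqref{test2},
\begin{equation}\label{poll}
|\ip{\xh-x_n}\phi|\le Ch^{r+\bar l}H^{1/2-\bar l}.
\end{equation}
Since $e_n=(\xh-x_n)+(f_n-\xh)$, we obtain from \eqref{ident} that
\[
\Big|\int_0^1w_n\Phi^{(r)}\Big|=h^{-2r}H^{r-1}|\ip{e_n}\phi|
\le Ch^{\bar l-r}H^{r-\bar l-1/2}+Ch^{-2r}H^{m+r-1/2}.
\]
Both terms tend to zero by \eqref{gam}. Hence $\int_0^1w\Phi^{(r)}=0$.

On the space of all smooth $\Phi$ that vanish near $1$, the functional $\int_0^1w\Phi^{(r)}$ is therefore a linear combination of the first $p$ moments of $\Phi$. After $r$ integrations by parts it takes the form $\int_0^1\pi\Phi^{(r)}$, where $\pi$ is a polynomial that vanishes to order $r$ at $0$. The derivatives $\Phi^{(r)}$ include all of $C_c^\infty(0,1)$, so $w=\pi$. This contradicts $w\ge c$.
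\end{proof}

\begin{remark}\label{gal}
Let $A$ be self-adjoint and positive, and satisfy \eqref{natt}. The Galerkin solution is $x_n=G_n^{-1}P_ny$ with $G_n=P_nA|_{\X_n}$, and its source element of order $\nu$ is $G_n^{-2\nu}x_n$. These are the least-squares quantities $x_n$ and $v_n(2\nu)$ for the operator $A^{1/2}$. That operator satisfies \eqref{smooth} and \eqref{test} with $\bar\nu=1$ and with $l/2$ in place of $l$. Thus, for $\nu\le1/2$, the Galerkin method inherits \eqref{source} on all quasi-uniform meshes exactly when $2\nu l\le r$.

In particular, the conclusion of \cite[Proposition 4.5]{RR} holds for positive operators when $r\ge l$, and it fails when $r<l$. For instance, let $A$ be the inverse of $-d^2/dt^2$ with Dirichlet conditions, and let $\xh(t)=\sin\pi t$. Box functions on the meshes of Theorem \ref{blocks} give $\|G_n^{-1}x_n\|\sim n$. The argument in \cite{RR} applies Natterer's error bound to the source elements. That bound presupposes that $n$ is matched to the size of the perturbation $\xh-x_n$, which need not be the case.
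\end{remark}

\section{Lower bounds for arbitrary subspaces}\label{sec4}
We return to the general setting of \eqref{eq} and \eqref{disc}. The subspaces may be spanned by finite elements, wavelets, polynomials, or even the singular vectors of $A$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $A$, and assume that
\begin{equation}\label{doub}
\sigma_{2j}\ge c\,\sigma_j,\qquad j\ge1.
\end{equation}
Condition \eqref{natt} implies $\sigma_j\sim j^{-l/N}$ and hence \eqref{doub}. Let ${\mathcal S}$ be the set of bounded operators $S$ on $\Y$ with $\|S-I\|<1$, equipped with the norm topology. Replacing $A$ by $SA$ amounts to measuring the data in an equivalent norm, and it preserves \eqref{natt}. Put
\[
\tau_n=2\sigma_{\lceil n/2\rceil}\sim\sigma_n,\qquad\varepsilon_n=1/\log(2+\sigma_n^{-1}).
\]

\begin{theorem}\label{generic}
Assume \eqref{doub} and fix the subspaces $\X_n$. For all $S$ in a dense $G_\delta$ subset of ${\mathcal S}$, the least-squares discretization of $SA$ has the following property. For every $\nu>1/2$ and every solution $\xh\ne0$, the sequence $v_n(\nu)$ is unbounded. If $\xh$ satisfies the source condition of order $\nu$ for $SA$, then
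\begin{equation}\label{gentail}
\limsup_{n\to\infty}\frac{\|F_n(\tau_n)x_n\|}{\varepsilon_n\sigma_n}=\infty,\qquad
\limsup_{n\to\infty}\frac{\|v_n(\nu)\|}{\varepsilon_n\sigma_n^{1-2\nu}}=\infty.
\end{equation}
\end{theorem}

Under \eqref{natt} and \eqref{fe} with $r\ge l$ and $h\sim n^{-1/N}$, this matches Theorem \ref{upper} up to the factor $\varepsilon_n$. As in Seidman's example \cite{Se}, the proof uses perturbations of rank one. Ours leave the matrix $A_n$ unchanged and alter only the right-hand side.

\begin{proof}
By Lemma \ref{basic}(b) and \eqref{tail}, it suffices to prove the first relation in \eqref{gentail}. Let $K_S=SAA^*S^*$, and let $\{a_i\}$ be an orthonormal basis of $\Y$. For positive integers $i$ and $M$, let ${\mathcal F}_{i,M}$ be the set of $S\in{\mathcal S}$ for which there is a vector
\[
z=K_S^{1/M}w,\qquad\|w\|\le M,\quad\ip z{a_i}=1,
\]
such that the discretization of $SA$, with solution $\xh=(SA)^*z$, satisfies
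\begin{equation}\label{bad}
\|F_n(\tau_n)x_n\|\le M\varepsilon_n\sigma_n\qquad\text{for all }n.
\end{equation}
By the polar decomposition, a solution with a source condition of order $\nu>1/2$ has the form $(SA)^*K_S^{\nu-1/2}w$. After scaling the solution, we see that every $S$ for which the assertion fails lies in some ${\mathcal F}_{i,M}$. By Baire's theorem it is enough to show that these sets are closed in ${\mathcal S}$ and have no interior points.

Let $S_j\in{\mathcal F}_{i,M}$ converge to $S\in{\mathcal S}$. We may assume that the associated vectors $w_j$ converge weakly to some $w$. The operators $K_{S_j}^{1/M}$ converge in norm to the compact operator $K_S^{1/M}$, so $z_j\to z=K_S^{1/M}w$ in norm. For fixed $n$, the matrices $B_n$ and the vectors $x_n$ converge as well. The quantity $\|F_n(\tau_n)x_n\|$ is lower semicontinuous in $(B_n,x_n)$, because $F_n$ is defined by a strict inequality. Hence \eqref{bad} passes to the limit, and ${\mathcal F}_{i,M}$ is closed.

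Suppose that ${\mathcal F}_{i,M}$ contains the open ball of radius $4\epsilon$ about $S_0$. Write $\widetilde A=S_0A$ and $K=K_{S_0}$. Let $\widetilde\sigma_j$ and $p_j$ be the singular values and left singular vectors of $\widetilde A$. Then $c\sigma_j\le\widetilde\sigma_j<2\sigma_j$. We choose two unit vectors for each $n$.
\begin{itemize}
\item Let $k=\lceil n/2\rceil$. By the min-max principle, at least $n-k+1\ge k$ singular values of $\widetilde A_n=\widetilde A|_{\X_n}$ are less than $\tau_n$. The span of the corresponding left singular vectors of $\widetilde A_n$ thus contains a unit vector $f_n$ orthogonal to $p_1,\dots,p_{k-1}$.
\item The span of $p_{n+1},\dots,p_{2n+1}$ contains a unit vector $g_n$ orthogonal to $\widetilde A\X_n$. Choose its sign so that $\ip{Kg_n}{f_n}\ge0$.
\end{itemize}
By \eqref{doub}, the vectors $f_n$, $\sigma_n^{-2}Kf_n$, and $\sigma_n^{-2}Kg_n$ are bounded. They lie in the closed span of $p_k,p_{k+1},\dots$, and so they tend weakly to zero. Define
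\[
U_n=I+\epsilon\,\ip\cdot{g_n}(a_i+f_n),\qquad S_n=U_nS_0.
\]
Then $\|S_n-S_0\|<4\epsilon$, so $S_n\in{\mathcal F}_{i,M}$. Let $z_n$ be an associated vector. We have $\|S_nA-\widetilde A\|\le2\epsilon\widetilde\sigma_{n+1}\to0$. Hence $K_{S_n}^{1/M}\to K^{1/M}$ in norm, and the set $\{z_n\}$ is relatively compact. Consequently,
\begin{equation}\label{weak}
\ip{z_n}{f_n}=o(1),\qquad\ip{Kz_n}{f_n}=o(\sigma_n^2),\qquad\ip{Kz_n}{g_n}=o(\sigma_n^2),
\end{equation}
and
\[
U_n^*z_n=z_n+(\epsilon+o(1))g_n,\qquad U_n^*f_n=f_n+(\epsilon+o(1))g_n.
\]

Since $U_n$ is the identity on $\widetilde A\X_n$, the discretization of $S_nA$ on $\X_n$ is $\widetilde A_n$. Let $x_n$ be the discrete solution that belongs to $\xh=(S_nA)^*z_n$. Then $\widetilde A_nx_n$ is the orthogonal projection of $U_nKU_n^*z_n$ onto $\widetilde A\X_n$, a space that contains $f_n$. By \eqref{weak} and \eqref{doub},
\[
\ip{\widetilde A_nx_n}{f_n}=\ip{KU_n^*z_n}{U_n^*f_n}
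=\epsilon\ip{Kg_n}{f_n}+\epsilon^2\ip{Kg_n}{g_n}+o(\sigma_n^2)
\ge\epsilon^2\widetilde\sigma_{2n+1}^2+o(\sigma_n^2)\ge c\sigma_n^2
\]
for large $n$. But the choice of $f_n$ and \eqref{bad} give
\[
|\ip{\widetilde A_nx_n}{f_n}|\le\tau_n\|F_n(\tau_n)x_n\|\le M\varepsilon_n\tau_n\sigma_n=o(\sigma_n^2),
\]
a contradiction.
\end{proof}

\begin{corollary}\label{iff}
Fix $l>0$, $1\le q\le r$, and $\nu>0$. Condition \eqref{source} implies \eqref{unif} for all operators on $L_2(0,1)$ that satisfy \eqref{natt} and all sequences of spline spaces as in Section \ref{sec3} if and only if \eqref{thr} holds. The same is true if only self-adjoint positive operators are admitted.
\end{corollary}

\begin{proof}
Take $\bar\nu=1/2$. Sufficiency is Theorem \ref{upper}. Necessity follows from Theorem \ref{blocks} if $r<l$, and from Theorem \ref{generic} if $r\ge l$. Conditions \eqref{source}, \eqref{unif}, and \eqref{natt} do not change when $A$ is replaced by $(A^*A)^{1/2}$.
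\end{proof}

\section{Consequences for the Arnoldi--Tikhonov method}\label{sec5}
Identify $\X_n$ and $\Y_n$ with $\R^n$ by means of orthonormal bases, and let $y_n^\delta=Q_ny^\delta$. Let $T$ be the approximation of $A_n$ obtained from $\ell$ Arnoldi steps with initial vector $y_n^\delta$. It is the product of $A_n$ and the orthogonal projector onto the Krylov subspace. We use only a bound $\|A_n-T\|\le h_\ell$, so the results also apply to Golub--Kahan approximations and to $T=A_n$. Let $R$ be the orthogonal projector onto $\Rg(T)$. The method of \cite{RR} computes
\[
\xa=(T^*T+\alpha I)^{-1}T^*y_n^\delta,
\]
with $\alpha>0$ determined by Neubauer's rule \cite{Ne},
\begin{equation}\label{rule}
\|\alpha^{3/2}(TT^*+\alpha I)^{-3/2}Ry_n^\delta\|=\Delta:=C_1h_\ell+C_2\delta,\qquad C_1\ge3\|x_n\|,\quad C_2>1.
\end{equation}
We assume that $0<\Delta<\|Ry_n^\delta\|$, so that \eqref{rule} is solvable. Define
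\[
\beta_n(\tau)=\|\tau^2(B_n+\tau^2I)^{-1}x_n\|,\qquad
{\mathcal E}_n(\Delta)=\inf_{\tau>0}\{\beta_n(\tau)+\Delta/\tau\}.
\]
The next proposition is a form of the known quasi-optimality of such rules; cf.\ \cite{Gf} and \cite[Section 4.4]{EHN}. We include the proof because we need both directions with uniform constants.

\begin{proposition}\label{quasi}
We have $\|\xa-x_n\|\le C{\mathcal E}_n(\Delta)$, where $C$ depends only on $C_2$. If
\begin{equation}\label{half}
\|y_n-y_n^\delta\|\le C_2\delta/2,
\end{equation}
then also $\|\xa-x_n\|\ge{\mathcal E}_n(\Delta)/8$.
\end{proposition}

Condition \eqref{half} holds for exact data, and for all admissible data if $C_2\ge2$.

\begin{proof}
We have $Ry_n^\delta=Tx_n+\xi$ with $\|\xi\|\le\|y_n-y_n^\delta\|+h_\ell\|x_n\|\le\theta\Delta$, where $\theta=\max\{1/3,1/C_2\}$. Under \eqref{half} we may take $\theta=1/2$. Let
\[
\rho(a)=\|a(T^*T+aI)^{-1}x_n\|,\qquad\mu(a)=\|a^{3/2}(TT^*+aI)^{-3/2}Tx_n\|.
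\]
The singular value decomposition shows that both functions are nondecreasing, that $\mu(a)\le\sqrt a\,\rho(a)$, and that $(\rho^2)'(a)=2\mu(a)^2/a^2$. By \eqref{rule}, $|\mu(\alpha)-\Delta|\le\theta\Delta$. Therefore
\begin{equation}\label{q1}
\frac\Delta{\sqrt\alpha}\le\frac{\rho(\alpha)}{1-\theta},\qquad
\big|\,\|\xa-x_n\|-\rho(\alpha)\big|\le\frac{\|\xi\|}{2\sqrt\alpha}\le\frac{\theta\rho(\alpha)}{2(1-\theta)}.
\end{equation}
The resolvent identity, with $B_n-T^*T=(A_n-T)^*A_n+T^*(A_n-T)$, gives
\begin{equation}\label{q2}
|\rho(\tau^2)-\beta_n(\tau)|\le h_\ell\|x_n\|/\tau\le\Delta/(3\tau).
\end{equation}
For every $\tau>0$ we have $\rho(\alpha)^2\le\rho(\tau^2)^2+2\mu(\alpha)^2/\tau^2$. This follows from monotonicity if $\tau^2\ge\alpha$, and by integrating $(\rho^2)'$ otherwise. With $\mu(\alpha)\le2\Delta$, \eqref{q1}, and \eqref{q2}, the upper bound follows. For $\theta=1/2$, the choice $\tau=\sqrt\alpha$ gives
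\[
{\mathcal E}_n(\Delta)\le\rho(\alpha)+\frac{4\Delta}{3\sqrt\alpha}\le4\rho(\alpha)\le8\|\xa-x_n\|.\qedhere
\]
\end{proof}

\begin{corollary}\label{rates}
{\rm(a)} Assume \eqref{smooth}, \eqref{fe}, and \eqref{source} with $\nu\le1$, and let $\nu'=\min\{\nu,\nu_*\}$. Then, with $C$ independent of $n$, $\ell$, and $\delta$,
\begin{align}
\|\xa-x_n\|&\le C\Delta^{2\nu'/(2\nu'+1)},\label{r1}\\
\|\xa-\xh\|&\le C\big(\Delta^{2\nu/(2\nu+1)}+\|(I-P_n)\xh\|\big).\label{r2}
\end{align}
{\rm(b)} In the situation of \eqref{blocktail}, let $\delta=h^{r+l}$. For all large $n$, all data with \eqref{half}, and all $\ell$ for which \eqref{rule} is solvable,
\[
\|\xa-x_n\|\ge c\,\delta^{r/(r+l)}.
\]
{\rm(c)} In the situation of \eqref{gentail}, let $\delta=\varepsilon_n\sigma_n^2$. For infinitely many $n$, and all data and $\ell$ as in {\rm(b)},
\[
\|\xa-x_n\|\ge c\,\big(\delta/\log(1/\delta)\big)^{1/2}.
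\]
\end{corollary}

\begin{proof}
Theorem \ref{upper} gives $\beta_n(\tau)\le C\tau^{2\nu'}$, and \eqref{split} gives $\beta_n(\tau)\le C\tau^{2\nu}+C\|(I-P_n)\xh\|$. Minimization over $\tau$ and Lemma \ref{stab}(b) yield (a). Since $\beta_n$ is nondecreasing and $\Delta\ge\delta$, we have for each $\tau>0$
\[
{\mathcal E}_n(\Delta)\ge\min\{\beta_n(\tau),\delta/\tau\}\ge\min\{\tfrac12\|F_n(\tau)x_n\|,\delta/\tau\}.
\]
The choice $\tau=\Lambda h^l$ gives the lower bound $ch^r$, which is (b). The choice $\tau=\tau_n$ gives $c\varepsilon_n\sigma_n=c\sqrt{\varepsilon_n\delta}$ for infinitely many $n$, which is (c).
\end{proof}

\begin{remark}
Let $\xh\in\Rg(A^*A)$ and $\Delta=O(\delta)$. For the operators and spaces of Corollary \ref{iff}, the estimate $\|\xa-x_n\|=O(\delta^\gamma)$ holds uniformly in $n$ with $\gamma=\min\{1/2,r/(r+l)\}$, and with no larger exponent. So \eqref{unif} cannot be replaced by \eqref{source} in \cite[Corollary 4.6]{RR}, where $\gamma=2/3$.

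The loss is, however, at most of the order of the discretization error. If $\xh\in\Hs^s$ with $0<s\le r$, and $h\le C\delta^{1/(s+l)}$, then \eqref{r2} gives $\|\xa-\xh\|=O(\delta^{s/(s+l)}+\delta^{2/3})$. This is the rate of \cite[Corollary 4.9]{RR}, obtained without \eqref{unif}. Related bounds for regularized projection methods are due to Plato and Vainikko \cite{PV}.
\end{remark}

\section{Two examples}\label{sec6}
Both examples are treated analytically. Note that a least-squares test problem with synthetic data $y_n:=A_nP_n\xh$ cannot exhibit the growth of $v_n$ for $\nu\le1$, by the first estimate in \eqref{split}.

\medskip
\noindent Example 6.1. Let $l>r$ be an integer, let
\[
(Ax)(t)=\int_0^t\frac{(t-s)^{l-1}}{(l-1)!}\,x(s)\,ds,\qquad0\le t\le1,
\]
and use splines with simple knots. Assume \eqref{source}. We claim that there are three regimes:
\begin{enumerate}
\item[(a)] If $2\nu l\le r$, then \eqref{unif} holds on all quasi-uniform meshes.
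\item[(b)] If $r<2\nu l<r+1/2$, then \eqref{unif} holds on uniform meshes. It fails on the meshes of Theorem \ref{blocks} unless $\xh^{(r)}\equiv0$.
\item[(c)] If $2\nu l>r+1/2$ and $\xh^{(r)}(0)\ne0$, then \eqref{unif} fails on all quasi-uniform meshes.
\end{enumerate}
We have $\phi=(-1)^lA^*\phi^{(l)}$ when $\phi$ vanishes near $1$. So \eqref{smooth}, \eqref{test}, and \eqref{test2} hold with $\bar\nu=1/2$. Theorems \ref{upper} and \ref{blocks} give (a) and the negative part of (b).

For (c), note that $\Y_n$ consists of the splines of order $r+l$ that vanish to order $l$ at $0$, and is spanned by B-splines. The function $y\in C^{r+l}[0,1]$ vanishes to the same order. De Boor's theorem and standard spline approximation give $\|y-Q_ny\|_{L_\infty}\le Ch^{r+l}$. Thus \eqref{poll} improves to
\[
|\ip{\xh-x_n}\phi|=|\ip{y-Q_ny}{\phi^{(l)}}|\le Ch^{r+l}H^{1-l}.
\]
The upper bound in \eqref{gam} may then be replaced by $1$, and the proof of Theorem \ref{allmesh} applies whenever $m>r+1/2$.

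It remains to treat uniform meshes with $m=2\nu l\in(r,r+1/2)$. We use the Bernoulli expansion of the error that is familiar from superconvergence theory; cf.\ \cite{Wa}. Since $m-r<1/2$, extension by zero and Hardy's inequality are valid in $\Hs^{m-r}$. Cut off $\xh^{(r)}$ within distance $2h$ of the endpoints and mollify at scale $h$. This yields $\chi\in C_c^\infty(0,1)$ with
\[
\|\xh^{(r)}-\chi\|+\sum_{i=1}^{r+2l}h^i\|\chi^{(i)}\|\le Ch^{m-r}.
\]
Let $b_p$ be the $1$-periodic Bernoulli function of degree $p$, normalized so that $b_1(s)=s-\lfloor s\rfloor-1/2$ and $b_{p+1}'=b_p$. Put $\eta=h^r\chi\,b_r(\cdot/h)$. The $r$th derivative of $h^rb_r(\cdot/h)$ equals $1$, apart from point masses at the knots. Hence
\[
\int_0^1h^rb_r(t/h)(\chi\Theta)^{(r)}(t)\,dt=(-1)^r\ip\chi\Theta,\qquad\Theta\in\Z_n.
\]
Leibniz's rule and \eqref{poin} now give $|\ip{\xh-\eta}{\Theta^{(r)}}|\le Ch^m\|\Theta^{(r)}\|$. By Lemma \ref{spl}, this means that $\|(I-P_n)(\xh-\eta)\|\le Ch^m$.

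For $j\in\{0,l\}$, define
\[
\Gamma_j=h^{2r+2j}\chi\,\big(b_{2r+2j}(\cdot/h)-b_{2r+2j}(0)\big)\in\Z_n\cap\Hs^{r+2j}.
\]
Leibniz's rule shows that $\|\Gamma_j^{(r+2j)}-\eta\|\le Ch^m$. Moreover, $P_n\Gamma_0^{(r)}=0$ and, since $\Gamma_l$ has compact support,
\[
\Pi_n\Gamma_l^{(r+2l)}=(-1)^lB_n^{-1}P_n\Gamma_l^{(r)}=0.
\]
Thus $\|P_n\eta\|+\|\Pi_n\eta\|\le Ch^m$. The operators $\Pi_n-P_n$ are uniformly bounded and vanish on $\X_n$. It follows that $\|x_n-P_n\xh\|\le Ch^m$, and \eqref{split2} gives \eqref{unif}. $\Box$

\medskip
\noindent Example 6.2. Let $A$ be the Phillips operator on $L_2(-6,6)$, that is, convolution with
\[
\kappa(t)=1+\cos at\quad(|t|<3),\qquad\kappa(t)=0\quad(|t|\ge3),\qquad a=\pi/3.
\]
Let $\X_n$ consist of the piecewise constants on $n$ cells of length $h=12/n$, with $n$ divisible by $4$. The Galerkin matrix $G_n=P_nA|_{\X_n}$ is the matrix {\sf phillips} of \cite{Ha2}, which is used in \cite[Example 5.2]{RR}. It is indefinite, so Remark \ref{gal} does not apply, and we argue directly.

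Let $\xh\in\Rg(A)$ satisfy $\xh'(-6)\ne0$. An example is the image under $A$ of the constant $1$. (The solution usually paired with this operator vanishes near $-6$ and is not covered.) We show that
\begin{equation}\label{phil}
G_nx_n=P_nA\xh,\quad x_n=(G_n^*G_n)^{1/2}v_n\qquad\Longrightarrow\qquad\|v_n\|\ge c\,n^{3/2}\quad\text{for large }n.
\end{equation}

With ${\mathcal D}=d^3/dt^3+a^2\,d/dt$, we have ${\mathcal D}\kappa=a^2(\delta_{-3}-\delta_3)$, where $\delta_t$ is the point mass at $t$. In particular, $A$ maps $L_2$ boundedly into $\Hs^3$. By the polar decomposition of $G_n$, we can write $x_n=P_nf_n$ with $\|f_n\|_3\le C\|v_n\|$.

Let $M_h$ be $h^{-1}$ times the convolution of the two functions $1-|t|/h$ and $\sin(a(h-|t|))/\sin(ah)$, both restricted to $|t|\le h$. Then $M_h$ is even and supported in $[-2h,2h]$, and ${\mathcal D}M_h$ is piecewise constant on the grid $h{\mathbb Z}$. As $h\to0$, $M_h(h\,\cdot)$ converges uniformly to the centered cubic B-spline. Put
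\[
\Theta(t)=M_h(t)+\sum_{j=2}^4c_j\big(M_h(t-jh)+M_h(t+jh)\big).
\]
Choose the $c_j$ so that the piecewise constant projection of $\Theta$ is orthogonal on $(0,\infty)$ to all quadratic polynomials. After scaling, the matrix of this system is a fixed Vandermonde matrix times a triangular matrix with a nonsingular limit. Hence the $c_j$ exist and are bounded for small $h$.

The function $u=a^{-2}({\mathcal D}\Theta)(\cdot+3)$ lies in $\X_n$, and $\phi=Au$ is given by $\phi(t)=\Theta(t+6)-\Theta(t)$. The Galerkin equation gives $\ip{\xh-x_n}\phi=0$. The function $P_n\phi$ is bounded, is supported in $[-6,-6+6h]\cup[-6h,6h]$, and is orthogonal to quadratics on each of these two intervals. Therefore
\[
|\ip{(I-P_n)\xh}\phi|=|\ip{f_n-\xh}{P_n\phi}|\le Ch^{7/2}(1+\|v_n\|).
\]
On the other hand, $\xh\in C^2[-6,6]$. Within distance $6h$ of $t_0\in\{-6,0\}$, we thus have
\[
((I-P_n)\xh)(t)=h\,\xh'(t_0)\,b_1((t-t_0)/h)+O(h^2).
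\]
Since $b_1$ is odd about each integer, every translate of $M_h$ in $\phi$ that lies entirely in $[-6,6]$ is orthogonal to the leading term. Only the translate cut off by the endpoint remains:
\[
\ip{(I-P_n)\xh}\phi=h^2\,\xh'(-6)\int_0^2b_1(s)M_h(hs)\,ds+O(h^3).
\]
The integral has a negative limit, because the cubic B-spline is strictly decreasing on $(0,2)$. Comparison of the two estimates proves \eqref{phil}. $\Box$

\section{Conclusion and open questions}\label{sec7}
Under Natterer's condition on an interval, least-squares discretization by splines on quasi-uniform meshes is guaranteed to preserve a source condition exactly in the range \eqref{thr}. The limit $r/(2l)$ can be raised by increasing the order of the splines. The limit $1/2$ cannot be raised by any choice of subspaces made in advance; this requires more information about the operator, as in Example 2.1. Error estimates with $1/2<\nu\le1$ can instead be based on the splitting \eqref{split}, which leads to \eqref{r2}.

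Several questions remain. The lower bounds of Section \ref{sec3} are proved in one dimension only. We do not know whether the term $r/(\bar l-r)$ in \eqref{mcond} is needed for general operators, and the borderline case $2\nu l=r+1/2$ of Example 6.1 has not been treated. Operators with exponentially decaying singular values satisfy neither \eqref{natt} nor \eqref{doub}, and our results do not cover them.

\end{document}
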